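\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\K{\mathbb{K}}
\def\T{\mathbb{T}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\Nc{\mathcal{N}}
\def\Pc{\mathcal{P}}
\def\Qc{\mathcal{Q}}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\def\Vc{\mathcal{V}}
\def\Yc{\mathcal{Y}}
\def\Pb{\bar{\mathbb{P}}}
\def\Om{\Omega}
\def\om{\omega}
\def\eps{\varepsilon}
\def\x{\times}
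\def\1{\mathbf{1}}

\title{A Simpler Existence Proof for\\ Relaxed Mean Field Games with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a mean field game with branching, a player who dies is replaced by a random number of children, each minimizing its own cost. Claisse, Ren and Tan proved that the relaxed version of this game has a solution, by a fixed point argument on the law of the whole population. We give a simpler proof, in which the fixed point involves one diffusion and no branching. The population is built afterwards, by letting every child continue the optimal plan of its parent. As in the original theorem, the control set is compact, the data are bounded and continuous in the state, measure and control, and the drift and volatility are Lipschitz in the state. On the offspring distribution we need less: it suffices that the mean birth rate be bounded and continuous.
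\end{abstract}

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe equilibria among many small players who interact through their distribution. A general existence theory is due to Lacker~\cite{Lacker}, who combined Kakutani's theorem with the relaxed controls of El Karoui, Nguyen and Jeanblanc-Picqu\'e~\cite{ENJ}.

Claisse, Ren and Tan~\cite{CRT} extended this theory to populations of varying size. Given a flow $\mu=(\mu_t)$ of finite measures, each player controls a diffusion, dies at a rate $\gamma$, and leaves $\ell$ children at its current position with probability $p_\ell$. A player minimizes the cost incurred during its own life. The flow is an equilibrium when $\mu_t$ is the mean measure of the players alive at time $t$. The main result of~\cite{CRT}, Theorem~4.13 there, is the existence of an equilibrium in the relaxed formulation.

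The proof in~\cite{CRT}, which is the only one we know of, takes place on a Skorokhod space of measure-valued paths. It establishes moment bounds, tightness and a closed graph property on that space. Its most delicate part is to find, for a fixed $\mu$, one population in which all players are optimal. This is done by induction on the number of generations, with a measurable selection of optimal trees and a concatenation at each step, followed by Cantor's intersection theorem.

Our starting point is that the first player already solves the problem of all its descendants. Once its death is replaced by the discount factor $e^{-\int\gamma}$, its optimal control becomes a plan for the whole interval $[0,T]$. The discount factor is positive, so by Bellman's principle the remainder of this plan is optimal at every time. A child is born where its parent stands and faces the same coefficients. It can therefore do no better than to continue the plan, independently of its siblings. The mean measure of the resulting population is
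\begin{equation}\label{eq:intro}
 \langle\mu_t,\varphi\rangle=\E\Big[e^{\int_0^t(\rho-\gamma)\,ds}\,\varphi(X_t)\Big],
 \qquad \rho:=\sum_{\ell\in\N}\ell\,\gamma\, p_\ell,
\end{equation}
where $X$ is the planned trajectory of the first player and the rates are evaluated along the plan. It is thus enough to solve a game without branching whose consistency condition is~\eqref{eq:intro}.

In this way a single tree is constructed, explicitly and after the fixed point has been found. No compactness, continuity or selection argument is applied to laws of populations. As a by-product, the conditions of~\cite{CRT} that $\sum_\ell\ell^2p_\ell$ be bounded and that each $p_\ell$ be continuous are no longer needed, see Assumption~\ref{ass} and Theorem~\ref{thm:main}. We use no result from~\cite{CRT} and no existence theorem for classical MFG. The facts we need on the one-player problem are proved below from textbook stochastic calculus. The PDE results of~\cite{CRT}, which are independent of its main theorem, are not discussed.

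Several ingredients are known. The fixed point step follows the scheme of~\cite{Lacker}, and the conditioning and pasting argument for Bellman's principle is that of~\cite{ENJ}. Identity~\eqref{eq:intro} is a many-to-one formula, see for instance Harris and Roberts~\cite{HR}, and particles carrying their ancestral path are familiar from the historical processes of Dawson and Perkins~\cite{DP}. For constant $\gamma$ and $p_\ell$, a reduction of the PDE model to a classical MFG is noted in~\cite[Remark~3.4]{CRT}. Closest to our reduction are two papers by Cao, Ren and Tan. In~\cite{CaoChaos} they represent the marginals of a McKean--Vlasov branching diffusion by a weighted diffusion, using uniqueness for a nondegenerate Fokker--Planck equation. In~\cite{CaoOT} they relate a branching transport problem with additive cost to a problem for one weighted diffusion. What we add is the inheritance of the plan. It realizes~\eqref{eq:intro} and makes every player optimal at the same time, without nondegeneracy, uniqueness or Markov controls.

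Section~\ref{sec:formulation} recalls the game. Section~\ref{sec:approach} states the theorem and deduces it from three propositions, which are proved in Section~\ref{sec:proofs}. The appendix contains a matrix inequality.

\paragraph{Notations.}
(i) For a Polish space $S$, the sets $\Mc(S)$ of finite nonnegative measures and $\Pc(S)$ of probability measures carry the weak topology. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the supremum norm.

\noindent(ii) Labels are words in $\K:=\bigcup_{n\ge1}\N^n$. The children of $k$ are $k1,k2,\dots$, and its parent is $k^-$, with $1^-:=\emptyset$. We write $j\succeq k$ if $k$ is a prefix of $j$. The space $E\subset\Mc(\K\x\R^d)$ consists of the finite sums $\sum_{k\in K}\delta_{(k,x^k)}$ in which no label is a prefix of another.

\noindent(iii) An element of $\Cc^2_b(\K\x\R^d)$ is a family $\bar\varphi=(\varphi^k)_{k\in\K}$ bounded in $\Cc^2_b(\R^d)$.

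\noindent(iv) The control set $A$ is a nonempty compact metric space. We fix $a_0\in A$ and put $\bar A:=A^\K$.

\section{Formulation of the Problem}\label{sec:formulation}

The definitions in this section are those of~\cite[Section~4]{CRT}. We are given $T>0$, an initial law $m_0\in\Pc(\R^d)$, and Borel functions $b,\sigma,\gamma,f$ of $(t,x,m,a)\in[0,T]\x\R^d\x\Mc(\R^d)\x A$, with values in $\R^d$, $\R^{d\x d}$, $\R_+$ and $\R$ respectively. We are also given a terminal cost $g(x,m)$ and Borel offspring probabilities $p_\ell(t,x,m)$, $\ell\in\N=\{0,1,\dots\}$, summing to one. The birth rate $\rho$ is defined in~\eqref{eq:intro}. The following conditions are in force throughout.

\begin{Assumption}\label{ass}
{\rm(i)} The functions $b,\sigma,\gamma,\rho,f,g$ are bounded and, for each $t$, continuous in $(x,m,a)$.

\noindent{\rm(ii)} The functions $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $(t,m,a)$.
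\end{Assumption}

\begin{Remark}\label{rem:ass}
Assumptions~4.3 and~4.8 of~\cite{CRT} impose the same conditions on $b,\sigma,\gamma,f,g$. They also require that $\sum_\ell\ell p_\ell$ and every $p_\ell$ be continuous in $(x,m)$ and that $\sum_\ell\ell^2p_\ell$ be bounded. Hence they imply Assumption~\ref{ass}.
\end{Remark}

An \emph{environment} is a Borel map $\mu:[0,T]\to\Mc(\R^d)$. We write $\mu^n\to\mu$ if $\mu^n_t\to\mu_t$ for every $t$. Continuity and semicontinuity in $\mu$ are always meant along sequences.

\subsection{Relaxed Control of One Player}

Let $\Vc$ be the compact space of measures on $[0,T]\x A$ whose time marginal is the Lebesgue measure. Let $\Om:=\Vc\x\Cc([0,T],\R^d)$, with coordinates $(\Lambda,X)$. For $\om\in\Om$, the element $\om|_t$ is obtained by freezing the path at time $t$ and using the control $a_0$ afterwards. The map $(t,\om)\mapsto\om|_t$ is continuous, and $\om\mapsto\om|_t$ generates the canonical $\sigma$-field $\Fc_t$. We write $\Lambda(dt,da)=dt\,\Lambda_t(da)$ with $(\Lambda_t)$ predictable, by taking left derivatives in $t$. For a function $h(t,x,m,a)$ we use the abbreviation
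\[
 h^\mu_t:=\int_Ah(t,X_t,\mu_t,a)\,\Lambda_t(da).
\]
For $\varphi\in\Cc^2_b(\R^d)$, set
\[
 \Lc\varphi:=\tfrac12\mathrm{tr}(\sigma\sigma^*D^2\varphi)+b\cdot D\varphi,
 \qquad
 M^{\mu,\varphi}_t:=\varphi(X_t)-\int_0^t(\Lc\varphi)^\mu_s\,ds.
\]
To model death, let $\Qc$ be the space of locally finite integer-valued measures on $[0,T]\x\R_+$, with coordinate $Q$. The filtration on $\Om\x\Qc$ is $\Fc_t\vee\sigma(\1_{[0,t]}Q)$.

\begin{Definition}\label{def:R}
The set $\Rc(t,x,\mu)$ consists of the laws on $\Om\x\Qc$ under which, in this filtration,
\begin{itemize}
\item[\rm(i)] $X_s=x$ for all $s\le t$, almost surely;
\item[\rm(ii)] $M^{\mu,\varphi}$ is a martingale on $[t,T]$ for every $\varphi\in\Cc^2_b(\R^d)$;
\item[\rm(iii)] $Q$ is a Poisson random measure with intensity $\1_{(t,T]}(s)\,ds\,dz$.
\end{itemize}
\end{Definition}

With $\zeta:=\inf\{s>0;\ Q(\{s\}\x[0,\gamma^\mu_s])=1\}$ and $\inf\emptyset:=\infty$, the value of a player is
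\begin{equation}\label{eq:v}
 v(t,x,\mu):=\inf_{\P\in\Rc(t,x,\mu)}\E^\P\Big[\int_t^{\zeta\wedge T}f^\mu_s\,ds+g(X_T,\mu_T)\1_{\zeta\ge T}\Big].
\end{equation}

\subsection{Relaxed MFG with Branching}

Let $\bar\Vc$ be the space of measures on $[0,T]\x\bar A$ of the form $dt\bigotimes_{k\in\K}\lambda^k_t(da^k)$ with $\lambda^k_t\in\Pc(A)$, and let $\Dc$ be the Skorokhod space of c\`adl\`ag paths from $[0,T]$ to $E$. The space $\bar\Om:=\bar\Vc\x\Dc$ has coordinates $(\bar\Lambda,Z)$ and filtration $\bar\Fc_t:=\sigma(\1_{[0,t]}\bar\Lambda,Z_{t\wedge\cdot})$. We denote by $\Lambda^k$ the marginal of $\bar\Lambda$ in $(t,a^k)$. We write $Z_t=\sum_{k\in K_t}\delta_{(k,X^k_t)}$, with $X^k_t:=0$ if $k\notin K_t$, and
\[
 S_k:=\inf\{t\ge0;\ k\in K_t\}\wedge T,\qquad T_k:=\inf\{t>S_k;\ k\notin K_t\}\wedge T.
\]
Given $\Phi\in\Cc^2_b(\R)$ and $\bar\varphi\in\Cc^2_b(\K\x\R^d)$, put $\Phi_{\bar\varphi}(e):=\Phi(\langle e,\bar\varphi\rangle)$ and $\Delta^{k,\ell}:=\sum_{i=1}^\ell\varphi^{ki}-\varphi^k$. For $e=\sum_{k\in K}\delta_{(k,x^k)}$ and $\xi=\langle e,\bar\varphi\rangle$, the generator of the population is
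\[
 \Hc^{\mu,\bar a}_t\Phi_{\bar\varphi}(e):=\sum_{k\in K}\Big[\tfrac12\Phi''(\xi)|\sigma^*D\varphi^k|^2+\Phi'(\xi)\Lc\varphi^k
 +\sum_{\ell\in\N}\gamma p_\ell\big(\Phi(\xi+\Delta^{k,\ell})-\Phi(\xi)\big)\Big],
\]
where the $k$th bracket is evaluated at $(t,x^k,\mu_t,a^k)$.

\begin{Definition}\label{def:T}
The set $\Tc(\mu)$ consists of the laws $\Pb$ on $\bar\Om$ under which $Z_0=\delta_{(1,X^1_0)}$ with $X^1_0\sim m_0$, and
\begin{equation}\label{eq:treeMP}
 \Phi_{\bar\varphi}(Z_t)-\Phi_{\bar\varphi}(Z_0)-\int_0^t\!\!\int_{\bar A}\Hc^{\mu,\bar a}_s\Phi_{\bar\varphi}(Z_s)\,\bar\Lambda(ds,d\bar a)
\end{equation}
is a martingale for all such $\Phi$ and $\bar\varphi$. The subset $\Tc^*(\mu)$ consists of those $\Pb$ which satisfy, for every $k\in\K$,
\begin{equation}\label{eq:opt}
 \E^{\Pb}\Big[\int_{S_k}^{T_k}\!\!\int_Af(s,X^k_s,\mu_s,a)\,\Lambda^k(ds,da)+g(X^k_T,\mu_T)\1_{T_k=T}\Big]
 =\E^{\Pb}\big[v(S_k,X^k_{S_k},\mu)\big].
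\end{equation}
\end{Definition}

\begin{Definition}\label{def:MFG}
A law $\bar\mu\in\Pc(\Dc)$ solves the relaxed MFG with branching if $\bar\mu=\Pb\circ Z^{-1}$ for some $\Pb\in\Tc^*(\mu)$, where $\mu$ is the environment given by $\langle\mu_t,\varphi\rangle=\E^{\bar\mu}[\sum_{k\in K_t}\varphi(X^k_t)]$ for all bounded Borel $\varphi$.
\end{Definition}

\section{Single-Player Approach}\label{sec:approach}

In Section~\ref{sec:discounted} we replace the problem of one player by a discounted problem without death. In Section~\ref{sec:existence} we use it to solve the game.

\subsection{Discounted Control Problem}\label{sec:discounted}

On $\Om$, define the cumulative death and birth rates and the discounted cost from time $t$ by
\begin{gather*}
 \Gamma^\mu_t:=\int_0^t\gamma^\mu_s\,ds,\qquad R^\mu_t:=\int_0^t\rho^\mu_s\,ds,\\
 F^\mu_t:=\int_t^Te^{-(\Gamma^\mu_s-\Gamma^\mu_t)}f^\mu_s\,ds+e^{-(\Gamma^\mu_T-\Gamma^\mu_t)}g(X_T,\mu_T).
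\end{gather*}
Let $\Rc_0(t,x,\mu)$ be the set of laws on $\Om$ satisfying (i) and (ii) of Definition~\ref{def:R} in the filtration $(\Fc_s)$. Let $\Rc_0(\mu)$ be the set of laws on $\Om$ under which $X_0\sim m_0$ and (ii) holds with $t=0$. These sets are convex. They are nonempty, as one sees by solving the state equation with the constant control $a_0$. Put
\[
 V(\mu):=\inf_{\P\in\Rc_0(\mu)}\E^\P[F^\mu_0],
\]
and let $\Rc^*_0(\mu)$ be the set of minimizers. Part (ii) of the next statement is Bellman's principle. The proof is given in Section~\ref{sec:proof-bellman}.

\begin{Proposition}\label{prop:bellman}
Under Assumption~\ref{ass}, the following hold.

\noindent{\rm(i)} The functions $v$ and $V$ are bounded and upper semicontinuous.

\noindent{\rm(ii)} If $\P\in\Rc^*_0(\mu)$ and $t\in[0,T]$, then $\E^\P[F^\mu_t\,|\,\Fc_t]=v(t,X_t,\mu)$, $\P$-a.s.
\end{Proposition}

\subsection{Existence of a Solution}\label{sec:existence}

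By Remark~\ref{rem:ass}, the following result contains~\cite[Theorem~4.13]{CRT}.

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{ass}, the relaxed MFG with branching has a solution.
\end{Theorem}

\begin{proof}
Take $(\mu,\P)$ from Proposition~\ref{prop:fixed} below, and let $\Pb\in\Tc^*(\mu)$ be the law that Proposition~\ref{prop:tree} associates with this pair. By~\eqref{eq:fixed} and~\eqref{eq:many}, the mean measure of the population under $\Pb$ at time $t$ is $\mu_t$. Thus $\Pb\circ Z^{-1}$ is a solution.
\end{proof}

\begin{Proposition}\label{prop:fixed}
Under Assumption~\ref{ass}, there are an environment $\mu$ and a law $\P\in\Rc^*_0(\mu)$ such that, for all $t\in[0,T]$ and all bounded Borel $\varphi$,
\begin{equation}\label{eq:fixed}
 \langle\mu_t,\varphi\rangle=\E^\P\big[e^{R^\mu_t-\Gamma^\mu_t}\varphi(X_t)\big].
\end{equation}
\end{Proposition}

\begin{Proposition}\label{prop:tree}
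Under Assumption~\ref{ass}, for every environment $\mu$ and every $\P\in\Rc^*_0(\mu)$, there is $\Pb\in\Tc^*(\mu)$ such that, for all $t\in[0,T]$ and all bounded Borel $\varphi$,
\begin{equation}\label{eq:many}
 \E^{\Pb}\Big[\sum_{k\in K_t}\varphi(X^k_t)\Big]=\E^\P\big[e^{R^\mu_t-\Gamma^\mu_t}\varphi(X_t)\big].
\end{equation}
\end{Proposition}

\begin{Remark}
Proposition~\ref{prop:fixed} involves $(p_\ell)$ only through $\rho$. The flow $\mu$ it provides is therefore an equilibrium flow simultaneously for all offspring distributions with the same birth rate.
\end{Remark}

\section{Technical Proofs}\label{sec:proofs}

We use two standard facts repeatedly. First, condition (ii) of Definition~\ref{def:R} for a law on $\Om$ is equivalent to the identities
\begin{equation}\label{eq:test}
 \E\big[(M^{\mu,\varphi}_{r\vee t}-M^{\mu,\varphi}_{s\vee t})\,\chi(\om|_{s\vee t})\big]=0,
 \qquad s\le r,\quad\varphi\in\Cc^2_b(\R^d),\quad\chi\in\Cc_b(\Om),
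\end{equation}
and a fixed countable family of $(s,r,\varphi,\chi)$ suffices. In particular, if $\P\in\Rc_0(\mu)$, then almost all its conditional laws given $\Fc_t$ satisfy this condition on $[t,T]$; see~\cite[Theorem~1.2.10]{SV}.

The second fact is the extended continuous mapping theorem~\cite[Theorem~4.27]{Kal}. If $\P_n\to\P$ weakly, and $G_n,G$ are Borel maps between metric spaces such that $G_n(\om^n)\to G(\om)$ whenever $\om^n\to\om$, then $\P_n\circ G_n^{-1}\to\P\circ G^{-1}$.

\subsection{Proof of Proposition~\ref{prop:bellman}}\label{sec:proof-bellman}

We begin with the classical equivalence between killing and discounting. The controls in $\Rc(t,x,\mu)$ may depend on $Q$, so we use a change of measure, known in credit risk from~\cite{CGH}.

\begin{Lemma}\label{lem:discount}
We have $v(t,x,\mu)=\inf\{\E^\P[F^\mu_t];\ \P\in\Rc_0(t,x,\mu)\}$.
\end{Lemma}

\begin{proof}
Let $\P\in\Rc(t,x,\mu)$. On $[t,T]$, the compensator of $\1_{\zeta\le s}$ is $\Gamma^\mu_{s\wedge\zeta}-\Gamma^\mu_t$. Hence $L_s:=\1_{\zeta>s}\,e^{\Gamma^\mu_s-\Gamma^\mu_t}$ is a bounded martingale of finite variation with $L_t=1$. Since $M^{\mu,\varphi}$ is continuous and bounded, $LM^{\mu,\varphi}$ is a martingale too. Thus the law $\P_0$ of $(\Lambda,X)$ under $L_T\cdot\P$ belongs to $\Rc_0(t,x,\mu)$. Moreover,
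\[
 \E^{\P_0}[F^\mu_t]=\E^\P\Big[\int_t^TL_se^{-(\Gamma^\mu_s-\Gamma^\mu_t)}f^\mu_s\,ds+L_Te^{-(\Gamma^\mu_T-\Gamma^\mu_t)}g(X_T,\mu_T)\Big],
\]
which is the cost in~\eqref{eq:v} because $\P(\zeta=T)=0$. Every $\P_0\in\Rc_0(t,x,\mu)$ arises in this way. Indeed, its product $\P$ with the Poisson law belongs to $\Rc(t,x,\mu)$ and satisfies $\E^\P[L_T\,|\,\Lambda,X]=1$.
\end{proof}

\begin{Lemma}\label{lem:cont}
If $(t_n,\mu^n,\om^n)\to(t,\mu,\om)$, then $F^{\mu^n}_{t_n}(\om^n)\to F^\mu_t(\om)$, and the paths $\Gamma^{\mu^n}(\om^n)$, $R^{\mu^n}(\om^n)$, $M^{\mu^n,\varphi}(\om^n)$ converge uniformly to $\Gamma^\mu(\om)$, $R^\mu(\om)$, $M^{\mu,\varphi}(\om)$.
\end{Lemma}

\begin{proof}
Write $\om^n=(\lambda^n,x^n)$ and $\om=(\lambda,x)$, and let $h$ be one of $\gamma,\rho,f,\Lc\varphi$. We claim that, if $w_n\to w$ in $L^1([0,T])$, then
\[
 \int_0^Tw_n(s)\,h^{\mu^n}_s(\om^n)\,ds\longrightarrow\int_0^Tw(s)\,h^\mu_s(\om)\,ds.
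\]
By compactness of $A$ and dominated convergence, $w_n(s)h(s,x^n_s,\mu^n_s,\cdot)$ converges to $w(s)h(s,x_s,\mu_s,\cdot)$ in $L^1([0,T],\Cc(A))$. The measures $\lambda^n$ and $\lambda$ are linear forms of norm one on this space, and $\lambda^n\to\lambda$ on its dense subspace $\Cc([0,T]\x A)$. This proves the claim.

Taking $w_n=\1_{[0,r]}$ gives pointwise convergence of the time integrals, and the convergence is uniform since they are uniformly Lipschitz. For the cost, take $h=f$ and let $w_n$ be the discount factor multiplied by $\1_{[t_n,T]}$.
\end{proof}

\begin{Lemma}\label{lem:transfer}
For every $\P\in\Rc_0(t_0,x_0,\mu^0)$ there is a continuous map $(t,x,\mu)\mapsto\P^{t,x,\mu}\in\Rc_0(t,x,\mu)$ whose value at $(t_0,x_0,\mu^0)$ is $\P$.
\end{Lemma}

\begin{proof}
We keep the control and the noise, and change the data. For $\kappa\in\Pc(A)$, let
\[
 \hat b(s,x,m,\kappa):=\int_Ab(s,x,m,a)\,\kappa(da),\qquad
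 \hat\sigma(s,x,m,\kappa):=\Big(\int_A\sigma\sigma^*(s,x,m,a)\,\kappa(da)\Big)^{1/2}.
\]
Both are bounded and Borel, and Lemma~\ref{lem:matrix} gives
\begin{equation}\label{eq:sqrt}
 |\hat\sigma(s,x,m,\kappa)-\hat\sigma(s,x',m',\kappa)|\le d\,\sup_{a\in A}|\sigma(s,x,m,a)-\sigma(s,x',m',a)|.
\end{equation}
Recall that a continuous local martingale with bracket $\int\Sigma\Sigma^*ds$, for a bounded predictable matrix $\Sigma$, is an integral $\int\Sigma\,dW$ against a Brownian motion on an extension of the filtered space~\cite[Theorem~II.7.1$'$]{IW}. Hence, on an extension of $(\Om,\P)$, the process $X$ solves
\[
 X'_s=x+\int_0^s\1_{r>t}\,\hat b(r,X'_r,\mu_r,\Lambda_r)\,dr+\int_0^s\1_{r>t}\,\hat\sigma(r,X'_r,\mu_r,\Lambda_r)\,dW_r
\]
for $(t,x,\mu)=(t_0,x_0,\mu^0)$. The coefficients are Lipschitz in the state, so this equation has a unique solution $X'$ on the same space for every $(t,x,\mu)$. By It\^o's formula, the law $\P^{t,x,\mu}$ of $(\Lambda,X')$ belongs to $\Rc_0(t,x,\mu)$. If $X^n$ is the solution for $(t_n,x_n,\mu^n)\to(t,x,\mu)$, then~\eqref{eq:sqrt}, Doob's inequality and Gr\"onwall's lemma bound $\E[\|X^n-X'\|^2]$ by a constant times
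\[
 |x_n-x|^2+|t_n-t|+\E\int_0^T\sup_{a\in A}\big|(b,\sigma)(r,X'_r,\mu^n_r,a)-(b,\sigma)(r,X'_r,\mu_r,a)\big|^2dr.
\]
This tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bellman}]
By the three lemmas, $v$ is bounded and is the infimum of the continuous functions $(t,x,\mu)\mapsto\E^{\P^{t,x,\mu}}[F^\mu_t]$, taken over all the maps of Lemma~\ref{lem:transfer}. It is therefore upper semicontinuous.

Fix $t$ and $\mu$, and let $\P\in\Rc_0(\mu)$. Almost every conditional law of $\P$ given $\Fc_t$ becomes an element of $\Rc_0(t,X_t,\mu)$ once the path before $t$ is replaced by the constant $X_t$. This replacement does not affect $F^\mu_t$, so
\begin{equation}\label{eq:lower}
 \E^\P[F^\mu_t\,|\,\Fc_t]\ge v(t,X_t,\mu),\qquad\P\text{-a.s.}
\end{equation}

Next let $\eps>0$. By Lindel\"of's theorem, an infimum of continuous functions on $\R^d$ is the infimum of countably many of them. Apply this to $v(t,\cdot,\mu)$ and choose, for each $x$, the first function of the countable family whose value at $x$ is below $v(t,x,\mu)+\eps$. We obtain a Borel kernel $x\mapsto\P^\eps_x\in\Rc_0(t,x,\mu)$ of $\eps$-optimal laws. Draw $\om$ from $\P$ and then $\om'$ from $\P^\eps_{X_t(\om)}$. Use the control and path of $\om$ up to time $t$, and those of $\om'$ afterwards. The resulting law satisfies the martingale conditions on $[0,t]$ and on $[t,T]$, so it belongs to $\Rc_0(\mu)$. Letting $\eps\to0$ gives the first inequality below, and~\eqref{eq:lower} gives the second:
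\begin{equation}\label{eq:sandwich}
 V(\mu)\le\E^\P\Big[\int_0^te^{-\Gamma^\mu_s}f^\mu_s\,ds+e^{-\Gamma^\mu_t}v(t,X_t,\mu)\Big]\le\E^\P[F^\mu_0].
\end{equation}
With $t=0$ we get $V(\mu)=\int v(0,x,\mu)\,m_0(dx)$, and Fatou's lemma completes the proof of (i). If $\P\in\Rc^*_0(\mu)$, both inequalities in~\eqref{eq:sandwich} are equalities. Since $e^{-\Gamma^\mu_t}>0$, equality must then hold almost surely in~\eqref{eq:lower}, which is (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

We record the logarithm of the weight as an extra coordinate $Y$. It lives in the compact set $\Yc$ of real paths on $[0,T]$ that start at $0$ and have Lipschitz constant at most $\|\rho\|+\|\gamma\|$. By the Burkholder--Davis--Gundy inequality, there is a constant $C$, independent of $\mu$, such that every law in $\Rc_0(\mu)$ satisfies
\begin{equation}\label{eq:tight}
 X_0\sim m_0,\qquad\E\big[|X_t-X_s|^4\big]\le C|t-s|^2\quad\text{for all }s,t.
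\end{equation}
Let $\Kc$ be the set of laws on $\Om\x\Yc$ satisfying~\eqref{eq:tight}. It is nonempty, convex and closed, and it is compact by Kolmogorov's tightness criterion. For $\pi\in\Kc$, define an environment $\mu^\pi$ and a set $\psi(\pi)\subset\Kc$ by
\[
 \langle\mu^\pi_t,\varphi\rangle:=\E^\pi\big[e^{Y_t}\varphi(X_t)\big],\qquad
 \psi(\pi):=\big\{\P\circ(\Lambda,X,R^{\mu^\pi}-\Gamma^{\mu^\pi})^{-1};\ \P\in\Rc^*_0(\mu^\pi)\big\}.
\]
The map $\pi\mapsto\mu^\pi$ is continuous and each $\psi(\pi)$ is convex.

Suppose that $\mu^n\to\mu$, $\P_n\in\Rc_0(\mu^n)$ and $\P_n\to\P$. By Lemma~\ref{lem:cont} and the extended continuous mapping theorem, we may pass to the limit in~\eqref{eq:test}, so that $\P\in\Rc_0(\mu)$. For the same reason,
\[
 \E^{\P_n}[F^{\mu^n}_0]\to\E^\P[F^\mu_0],\qquad
 \P_n\circ(\Lambda,X,R^{\mu^n}-\Gamma^{\mu^n})^{-1}\to\P\circ(\Lambda,X,R^\mu-\Gamma^\mu)^{-1}.
\]
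Applied with $\mu^n=\mu$ to a convergent subsequence of a minimizing sequence, which exists by~\eqref{eq:tight}, this shows that $\Rc^*_0(\mu)\neq\emptyset$. If instead $\P_n\in\Rc^*_0(\mu^n)$, then Proposition~\ref{prop:bellman}(i) gives $\E^\P[F^\mu_0]=\lim_nV(\mu^n)\le V(\mu)$, that is, $\P\in\Rc^*_0(\mu)$. Hence $\psi$ has nonempty values and a closed graph.

By the Kakutani--Fan--Glicksberg theorem~\cite[Corollary~17.55]{AB}, a set-valued map with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point. If $\pi\in\psi(\pi)$, then $\mu:=\mu^\pi$ and the marginal $\P$ of $\pi$ on $\Om$ have the required properties. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}

Fix $\mu$ and $\P\in\Rc^*_0(\mu)$. We drop the superscript $\mu$.

\subsubsection{Construction of the Population}

Let $\theta(dt):=\delta_0(dt)+dt$ on $[0,T]$. Disintegrating $\theta\otimes\P$ with respect to $(t,\om)\mapsto(t,\om|_t)$ gives a Borel kernel $(t,\om)\mapsto\P_{t,\om}\in\Pc(\Om)$ such that, for $\theta$-a.e.\ $t$, the family $\P_{t,\cdot}$ is a conditional law of $\P$ given $\Fc_t$. Let $\Nc$ be the set of pairs $(t,\om)$ for which one of the following fails:
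\begin{itemize}
\item[(a)] $\om'|_t=\om|_t$ for $\P_{t,\om}$-a.e.\ $\om'$;
\item[(b)] every $M^\varphi$ is a $\P_{t,\om}$-martingale on $[t,T]$;
\item[(c)] $\E^{\P_{t,\om}}[F_t]=v(t,X_t(\om),\mu)$.
\end{itemize}
This set is Borel, since (b) amounts to countably many identities~\eqref{eq:test}. By the conditioning property recalled there and by Proposition~\ref{prop:bellman}(ii), $\theta$-almost all its time sections are $\P$-null. Thus $(\theta\otimes\P)(\Nc)=0$.

We now give each player $k$ a birth time $\beta_k$, a plan $\om^k\in\Om$, a death time $\zeta_k$ and a number of children $I_k$. Draw $\om^\emptyset$ from $\P$ and set $\beta_1:=0$. For a player $k$ born at time $\beta_k<T$, proceed as follows.
\begin{enumerate}
\item Draw $\om^k$ from $\P_{\beta_k,\om^{k^-}}$. In words, continue the plan of the parent.
\item Given $\om^k$, put $q^k_t:=e^{-(\Gamma_t-\Gamma_{\beta_k})(\om^k)}$ and draw $(\zeta_k,I_k)$ with
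\begin{equation}\label{eq:death}
 \mathrm{Prob}(\zeta_k\in dt,\ I_k=\ell)=q^k_t\,(\gamma p_\ell)_t(\om^k)\,dt,\qquad\beta_k<t<T.
\end{equation}
With the remaining probability $q^k_T$, set $(\zeta_k,I_k):=(\infty,0)$. Thus $q^k_t$ is the conditional probability that $\zeta_k>t$, for $t\in[\beta_k,T]$.
\item Set $\beta_{ki}:=\zeta_k$ for $1\le i\le I_k$.
\end{enumerate}
Labels that are never born have $\beta_k=\zeta_k=\infty$, $I_k=0$ and an arbitrary fixed plan. Let $\T:=\{k;\ \beta_k<\infty\}$.

The draws for $k$ are realized as Borel functions of $(\beta_k,\om^{k^-})$ and of a uniform variable $U_k$, where $\om^\emptyset$ and the $U_k$ are all independent. Consequently, Steps~1 and~2 describe the conditional law of $(\om^k,\zeta_k,I_k)$ given
\[
 \Gc_k:=\sigma\big(\om^\emptyset,\ U_j;\ j\not\succeq k\big),
\]
and all the variables attached to a label $j\not\succeq k$ are $\Gc_k$-measurable. Finally, define
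\begin{gather*}
 K_t:=\{k;\ \beta_k\le t<\zeta_k\},\qquad Z_t:=\sum_{k\in K_t}\delta_{(k,X_t(\om^k))},\qquad\bar\Lambda:=dt\bigotimes_{k\in\K}\Lambda^k_t,
\end{gather*}
where $\Lambda^k_t:=\Lambda_t(\om^k)$ if $k\in K_t$, and $\Lambda^k_t:=\delta_{a_0}$ otherwise. We show that the law $\Pb$ of $(\bar\Lambda,Z)$ has the required properties.

\subsubsection{Mean Measure and Optimality}

\begin{Lemma}\label{lem:births}
Let $\nu(dt):=\delta_0(dt)+e^{R_t}dR_t$. For every Borel $H\ge0$ on $[0,T]\x\Om$,
\[
 \E\Big[\sum_{k\in\T}H(\beta_k,\om^{k^-})\Big]=\E\Big[\sum_{k\in\T}H(\beta_k,\om^k)\Big]
 =\E^\P\Big[\int_{[0,T]}H(t,\cdot)\,e^{-\Gamma_t}\,\nu(dt)\Big].
\]
\end{Lemma}

\begin{proof}
Write $\nu=\sum_{n\ge0}\nu_n$, where $\nu_n([0,t])=R_t^n/n!$, so that $\nu_0=\delta_0$. We prove by induction that the identities hold for all $H$ with $\T\cap\N^{n+1}$ in place of $\T$ and $\nu_n$ in place of $\nu$. For $n=0$, the first and third terms agree by construction.

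Suppose that they agree at rank $n$. By Step~1, the second term for $H$ is the first term for $\tilde H(t,\om):=\E^{\P_{t,\om}}[H(t,\cdot)]$. The measure $e^{-\Gamma_t}\nu_n(dt)$ has an adapted density with respect to $\theta$, so the third term is the same for $\tilde H$ as for $H$. Thus all three terms agree at rank $n$.

By~\eqref{eq:death}, the first term at rank $n+1$ is the second term at rank $n$ for the function $(s,\om)\mapsto\int_s^TH(t,\om)e^{-(\Gamma_t-\Gamma_s)(\om)}dR_t(\om)$. By Fubini's theorem it equals
\[
 \E^\P\Big[\int_0^TH(t,\cdot)\,e^{-\Gamma_t}\,\nu_n([0,t])\,dR_t\Big].
\]
Since $\nu_n([0,t])\,dR_t=\nu_{n+1}(dt)$, the induction is complete.
\end{proof}

We apply the lemma three times. With $H=1$ it gives
\begin{equation}\label{eq:finite}
 \E[\#\T]\le e^{\|\rho\|T}.
\end{equation}
Thus $\T$ is almost surely finite, $Z$ is a c\`adl\`ag $E$-valued process, and $\Pb$ is a law on $\bar\Om$. With $H=\1_\Nc$ it shows that, almost surely, (a)--(c) hold at $(\beta_k,\om^{k^-})$ for every $k\in\T$. By (a), each child then starts where its parent dies, and $Z_0$ has the law required in Definition~\ref{def:T}. With $H(s,\cdot)=\1_{s\le t}\,e^{-(\Gamma_t-\Gamma_s)}\varphi(X_t)$ and $\varphi\ge0$, it gives
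\[
 \E\Big[\sum_{k\in K_t}\varphi(X_t(\om^k))\Big]
 =\E\Big[\sum_{k\in\T}\1_{\beta_k\le t}\,q^k_t\,\varphi(X_t(\om^k))\Big]
 =\E^\P\big[e^{-\Gamma_t}\varphi(X_t)\,\nu([0,t])\big].
\]
This is~\eqref{eq:many}, because $\nu([0,t])=e^{R_t}$.

We turn to~\eqref{eq:opt}. On the event $\{k\in\T\}\in\Gc_k$ we have $S_k=\beta_k$ and $T_k=\zeta_k\wedge T$. By Step~2, the conditional expectation of the cost of $k$ given $\Gc_k$ and $\om^k$ is $F_{\beta_k}(\om^k)$. By (c) and (a), its conditional expectation given $\Gc_k$ is therefore $v(S_k,X^k_{S_k},\mu)$. On $\{k\notin\T\}$ we have $S_k=T_k=T$, and the cost is $g(X^k_T,\mu_T)=v(T,X^k_T,\mu)$. This proves~\eqref{eq:opt}.

\subsubsection{Martingale Problem}

It remains to show that~\eqref{eq:treeMP} is a martingale in the filtration $(\bar\Fc_t)$ generated by $(\bar\Lambda,Z)$. Fix $\Phi$ and $\bar\varphi$, and consider the bounded adapted processes
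\[
 M^k_t:=\big(M^{\varphi^k}_{t\wedge\zeta_k}-M^{\varphi^k}_{t\wedge\beta_k}\big)(\om^k),\qquad
 N^{k,\ell}_t:=\1_{\zeta_k\le t,\,I_k=\ell}-\int_0^t\1_{k\in K_r}(\gamma p_\ell)_r(\om^k)\,dr.
\]

\begin{Lemma}\label{lem:mart}
The processes $M^k$ and $N^{k,\ell}$ are $(\bar\Fc_t)$-martingales, and
\[
 \langle M^j,M^k\rangle_t=\1_{j=k}\int_0^t\1_{k\in K_r}\big(|\sigma^*D\varphi^k|^2\big)_r(\om^k)\,dr.
\]
Almost surely, no two players die at the same finite time.
\end{Lemma}

\begin{proof}
(i) We prove the martingale property in the larger filtration $(\bar\Fc_t\vee\Gc_k)$. Let $s<t$ and $u:=s\vee\beta_k$, which is $\Gc_k$-measurable. The increments of $M^k$ and $N^{k,\ell}$ over $[s,t]$ vanish unless $\zeta_k>s$ and $u<t$. On $\{\zeta_k>s\}$, no strict descendant of $k$ is born by time $s$. Hence every $(\bar\Fc_s\vee\Gc_k)$-measurable variable coincides on this event with a $(\Gc_k\vee\sigma(\om^k|_s))$-measurable one. It therefore suffices to show that the increments have zero mean given $\Gc_k$ and $\om^k|_s$.

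On $\{u<t\}$, given $\Gc_k$ and the whole plan $\om^k$, both terms of $N^{k,\ell}_t-N^{k,\ell}_s$ have mean $\int_u^tq^k_r(\gamma p_\ell)_r(\om^k)\,dr$ by~\eqref{eq:death}, so the means cancel. Writing $M:=M^{\varphi^k}(\om^k)$, we also have
\[
 \E\big[M^k_t-M^k_s\,\big|\,\Gc_k,\om^k\big]=q^k_t(M_t-M_u)-\int_u^t(M_r-M_u)\,dq^k_r=\int_u^tq^k_r\,dM_r.
\]
Given $\Gc_k$, the process $M$ is a martingale on $[\beta_k,T]$ in the filtration of $\om^k$ by (b), and $q^k$ is bounded and adapted. As $s\le u$, the last integral has zero mean given $\Gc_k$ and $\om^k|_s$.

(ii) By (b) applied to $\varphi^k$ and $(\varphi^k)^2$, the quadratic variation of $M$ has density $(|\sigma^*D\varphi^k|^2)_r(\om^k)$ on $[\beta_k,T]$. Quadratic variation does not depend on the filtration, so the formula holds for $j=k$.

If $j\ne k$, we may assume by symmetry that $j\not\succeq k$. Then the whole path of $M^j$ is $\Gc_k$-measurable, and (i) gives $\E[(M^j_t-M^j_s)(M^k_t-M^k_s)\,|\,\bar\Fc_s]=0$. Thus $\langle M^j,M^k\rangle=0$. Likewise $\zeta_j$ is $\Gc_k$-measurable, whereas the law of $\zeta_k$ given $\Gc_k$ has no finite atom. This proves the last claim.
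\end{proof}

Put $\xi_t:=\langle Z_t,\bar\varphi\rangle$, and define the predictable processes $\Delta^{k,\ell}_t:=\1_{\beta_k<t\le\zeta_k}\Delta^{k,\ell}(X_t(\om^k))$. Since children start where their parent dies,
\[
 \xi_t=\xi_0+\sum_{k}\Big(M^k_t+\int_0^t\1_{k\in K_s}(\Lc\varphi^k)_s(\om^k)\,ds+\1_{\zeta_k\le t}\,\Delta^{k,I_k}_{\zeta_k}\Big).
\]
By It\^o's formula and Lemma~\ref{lem:mart}, the process~\eqref{eq:treeMP} is equal to
\[
 \sum_k\int_0^t\Phi'(\xi_{s-})\,dM^k_s+\sum_{k,\ell}\int_0^t\big(\Phi(\xi_{s-}+\Delta^{k,\ell}_s)-\Phi(\xi_{s-})\big)\,dN^{k,\ell}_s.
\]
The integrands are predictable and uniformly bounded, so each term is a martingale. Both $\sum_k\langle M^k\rangle_T$ and the sum of the total variations of the $N^{k,\ell}$ are at most a constant times $\#\T$. By~\eqref{eq:finite}, the first series, whose terms are orthogonal, converges in $L^2$, and the second converges in $L^1$. Hence~\eqref{eq:treeMP} is a martingale. Together with the initial condition and~\eqref{eq:opt}, this gives $\Pb\in\Tc^*(\mu)$. \qed

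\appendix

\section{A Matrix Inequality}

The following estimate is a crude form of the inequality of Araki and Yamagami~\cite{AY} for absolute values of operators. We include a direct proof.

\begin{Lemma}\label{lem:matrix}
Let $\kappa\in\Pc(A)$, let $\sigma_1,\sigma_2:A\to\R^{d\x d}$ be bounded and Borel, and let $\Sigma_i$ be the nonnegative symmetric square root of $\int\sigma_i\sigma_i^*\,d\kappa$. Then $|\Sigma_1-\Sigma_2|\le d\,\|\sigma_1-\sigma_2\|$.
\end{Lemma}

\begin{proof}
Let $u_i$ be a unit eigenvector of $\Sigma_i$ with eigenvalue $\alpha_i\ge0$, so that $\int|\sigma_i^*u_i|^2d\kappa=\alpha_i^2$. Put $c:=u_1\cdot(\Sigma_1-\Sigma_2)u_2=(\alpha_1-\alpha_2)\,u_1\cdot u_2$. Then
\[
 (\alpha_1+\alpha_2)\,c=u_1\cdot(\Sigma_1^2-\Sigma_2^2)u_2
 =\int\Big(\sigma_1^*u_1\cdot(\sigma_1-\sigma_2)^*u_2+(\sigma_1-\sigma_2)^*u_1\cdot\sigma_2^*u_2\Big)d\kappa.
\]
By the Cauchy--Schwarz inequality, the right-hand side is at most $(\alpha_1+\alpha_2)\|\sigma_1-\sigma_2\|$ in absolute value. Since $c=0$ when $\alpha_1=\alpha_2=0$, we get $|c|\le\|\sigma_1-\sigma_2\|$ in all cases. Summing $c^2$ over the $d^2$ pairs $(u_1,u_2)$ taken from two orthonormal eigenbases gives the result.
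\end{proof}

\end{document}
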